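\documentclass[12pt,a4paper,oneside]{amsart}
\usepackage{amsmath,amssymb}

\begin{document}

\title[How Large Can the Hot Stove Effect Be?]{How Large Can the Hot Stove Effect Be?\\
A Geometric-Mean Law for Adaptive Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A learner who samples an alternative less often when it looks bad holds bad impressions
longer than good ones. The direction of the resulting bias is well understood. This paper
asks how large it can become when the learner averages all payoffs and keeps revising the
sampling rate. For every payoff distribution and every bounded increasing policy, the
discounted sampling rate is bounded below by a geometric mean that can be computed from
fixed-size samples. Every two-level policy attains the bound. If payoffs are symmetric and
continuous and rates lie between $l$ and $h$, the largest possible long-run share of
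underestimating learners is $\sqrt h/(\sqrt h+\sqrt l)$, whatever the distribution. The
general bound rests on a new inequality for random walks: the sorted running averages
dominate the slopes of the concave majorant in the supermodular order.
\end{abstract}

\maketitle

\section{Introduction}

A product with a poor average rating attracts few buyers, so its rating is slow to change.
A product with a good rating is soon rated again. This unequal persistence of impressions
is the hot stove effect (Denrell and March, 2001; Denrell, 2005; Le Mens et al., 2018).
Denrell (2024) showed that it does not require outright avoidance. In a two-period model
where the second sample grows with the first-period average, the final average is biased
downward. With symmetric unimodal payoffs, most learners underestimate the alternative.

These results mainly give the sign of the effect. Its size is computed in one case, with
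two periods, normal payoffs and two possible sample sizes. Work on bandit experiments also
gives conditions for the sign of the bias (Nie et al., 2018; Shin et al., 2019), as well as
bounds on it under moment or tail assumptions (Shin et al., 2021). None of this tells us
how much sampling an alternative can lose when the feedback between beliefs and sampling
continues, or how large the underestimating majority can get. Recency-weighted beliefs have
a steady state from which such losses can be calculated (Denrell, 2005; Baek et al., 2024).
An average of all past payoffs depends on the whole history, and that method is not
available for it.

I show that the loss is limited by the gap between an arithmetic and a geometric mean
(Theorem 2). The result holds for all payoff distributions and all bounded increasing
policies. The geometric mean is attained by policies that switch between a high and a low
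rate. For symmetric continuous payoffs this yields the exact share of underestimating
learners at every date, and a sharp cap on its time average over all policies (Theorem 3).
The conclusions carry over to Denrell's batch model repeated for many periods, with an error
that is uniform over payoff distributions (Theorem 4). The cap also applies to Bayesian
learners (Theorem 5).

The closest mathematical work is in the fluctuation theory of random walks. Sparre Andersen
(1953, 1954) found the distribution of the number of running averages above one threshold.
The two-level case of Theorem 2 amounts to his formula after a change of time. The constant
$\sqrt h/(\sqrt h+\sqrt l)$ is known for Brownian motion with different variances on the
two sides of zero (Keilson and Wellner, 1978), and Peign\'e and Vo (2023) prove a
corresponding limit theorem for lattice walks under moment conditions.

A policy with more than two levels involves several thresholds at once, and Sparre
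Andersen's formula does not give their joint behavior. Soloff, Guntuboyina and Pitman (2019)
deduced from his theorem that each order statistic of the running averages, taken alone, is
distributed like the corresponding slope of the concave majorant of the walk. The joint
distributions differ. The main mathematical contribution of this paper is that they are
always ordered (Theorem 1). To my knowledge this comparison is new.

\section{Illustration}

Payoffs $x_1,x_2,\dots$ are independent and identically distributed, and $\bar x_k$ is the
average of the first $k$. The first payoff is observed at time zero. After $k$ observations,
the learner waits for the next one for an exponential time with rate $n(\bar x_k)$. Thus the
policy $n$ is an expected sample size per unit of time. Let $N(t)$ be the number of
observations by time $t$, and let $z(t)=\bar x_{N(t)}$ be the belief.

Suppose the payoff distribution has no atoms and is symmetric around $u$. Let the learner
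use the \emph{threshold policy}, which samples at rate $h$ when the belief exceeds $u$ and
at rate $l$ otherwise, where $h>l>0$. The share of learners who underestimate at time $t$
is then
\begin{equation}\label{share}
P(z(t)<u)=\frac12+\frac{1}{\pi(h-l)}\int_l^h\sqrt{(h-r)(r-l)}\;\frac{1-e^{-rt}}{r}\,dr
\end{equation}
(this is part of Theorem 3). The payoff distribution does not appear in \eqref{share}. It
may have several modes, or tails so heavy that it has no mean.

The share increases with experience, from $1/2$ to $\sqrt h/(\sqrt h+\sqrt l)$. For $h=10$
and $l=1$, Denrell (2024) reports that about 0.59 of learners underestimate after two
periods. The limit for the same rates is 0.760. If payoffs have a mean, the errors shrink to
zero, but they become more and more likely to be negative.

The expected sampling rate starts at $(h+l)/2$ and falls to
\[
h\,\frac{\sqrt l}{\sqrt h+\sqrt l}+l\,\frac{\sqrt h}{\sqrt h+\sqrt l}=\sqrt{hl}.
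\]
In this example, the hot stove effect turns the arithmetic mean of the two rates into their
geometric mean.

\section{Intuition}

A policy has no influence on the sequence $\bar x_1,\bar x_2,\dots$. It only decides how long
each of these beliefs is held. If a fraction $\alpha$ of the first $k$ averages exceed $u$,
the realized sampling rate is close to
\[
\Bigl(\frac{\alpha}{h}+\frac{1-\alpha}{l}\Bigr)^{-1}.
\]
This is convex in $\alpha$. If $\alpha$ were always $1/2$, we would get the harmonic mean of
$h$ and $l$. If $\alpha$ were equally likely to be $0$ or $1$, we would get the arithmetic
mean. For running averages $\alpha$ follows the arcsine law in the limit, and the expectation
is the geometric mean. The more a learner's successive beliefs move together, the less
sampling is lost.

For a general policy we therefore need a lower bound on how much running averages move
together. Take two payoffs, $1$ and $-1$, in random order. The running averages, sorted
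downward, are $(1,0)$ or $(0,-1)$. Now consider an artificial procedure that tosses a coin
and either leaves the payoffs alone or replaces both by their average. It gives $(1,-1)$ or
$(0,0)$.

Under either procedure, the larger entry is equally likely to be $1$ or $0$, and the smaller
entry is equally likely to be $0$ or $-1$. A single threshold cannot tell the procedures
apart. But the running averages are high together or low together, whereas the artificial
entries move in opposite directions. The next section shows that the same holds for any
number of payoffs, when they are pooled along the cycles of a random permutation. The
artificial procedure is easy to analyze, because different cycles contain different payoffs.

\section{General Theorems about the Size of the Effect}

Call a vector \emph{sorted} if its entries are nonincreasing. A real function $\Psi$ of
sorted vectors is \emph{supermodular} if
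$\Psi(y\vee y')+\Psi(y\wedge y')\ge\Psi(y)+\Psi(y')$, where $\vee$ and $\wedge$ are the
entrywise maximum and minimum.

\medskip
\noindent\textbf{Theorem 1:} Fix real numbers $x_1,\dots,x_k$. Put them in a uniformly
random order, and let $Y$ be the sorted vector of the $k$ running averages. Next draw a
uniformly random permutation of $\{1,\dots,k\}$, replace each $x_i$ by the average over the
cycle containing $i$, and let $Z$ be the sorted vector of the results. Then
\[
E[\Psi(Y)]\ge E[\Psi(Z)]\qquad\text{for every supermodular }\Psi .
\]

\noindent\textbf{Proof:} In the Appendix.
\medskip

The vector $Z$ is distributed like the $k$ slopes of the least concave majorant of the
randomly ordered walk (Spitzer, 1956; Brunk, 1964). If $\Psi$ depends on one entry only, both
$\Psi$ and $-\Psi$ are supermodular, so Theorem 1 contains the identity of Soloff et al.\
(2019). It also shows that $\sum_j\varphi(Y_j)$ is larger than $\sum_j\varphi(Z_j)$ in the
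convex order, for every monotone $\varphi$.

To apply this to learning, let $T$ be an independent exponential time with rate $q>0$, and
define
\[
R=E[n(z(T))]=\int_0^\infty qe^{-qt}\,E[n(z(t))]\,dt .
\]
This is the discounted sampling rate. It is also the mean rate in a stationary population
whose members are replaced by newcomers at rate $q$. Small $q$ corresponds to the long run.

The benchmark is a learner who samples at a constant rate $r$, and so has no hot stove
effect. The probability that this learner's belief at time $T$ would call for a rate above
$r$ is
\begin{equation}\label{G}
G(r)=\sum_{k\ge1}\frac{q}{q+r}\Bigl(\frac{r}{q+r}\Bigr)^{k-1}P\bigl(n(\bar x_k)>r\bigr).
\end{equation}

\medskip
\noindent\textbf{Theorem 2:} Let the payoff distribution be arbitrary, and let $n$ be
positive, bounded and nondecreasing. Then i)
\begin{equation}\label{main}
q\exp\Bigl(\int_0^\infty\frac{G(r)}{q+r}\,dr\Bigr)\;\le\;q+R\;\le\;q+\int_0^\infty G(r)\,dr .
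\end{equation}
ii) The lower bound is an equality whenever $n$ takes at most two values. iii) If payoffs
have an everywhere positive density, it is an equality only if $n$ agrees almost everywhere
with such a policy.

\smallskip
\noindent\textbf{Proof:} In the Appendix.
\medskip

The function $G$ need not be monotone, but when $G(r)=P(\Lambda>r)$ for a random rate
$\Lambda$, the two bounds are exactly the geometric and arithmetic means of $q+\Lambda$. In
Section 2, $\Lambda$ is $h$ or $l$ with equal probability. For Cauchy payoffs, $\bar x_k$ has
the same distribution for all $k$, so every policy in Theorem 2 satisfies
\begin{equation}\label{cauchy}
\exp E[\log(q+n(x_1))]\;\le\;q+R\;\le\;E[q+n(x_1)].
\end{equation}

Theorem 2 also bounds beliefs. If $n$ is linear and increasing on an interval containing all
payoffs, then $R=n(E[z(T)])$, and \eqref{main} brackets the expected belief. For another
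example, take Cauchy payoffs and let $n$ be their distribution function. Then $R$ is the
expected percentile rank of the belief, which would be $1/2$ without adaptation. The
derivative in $q$ of the left side of \eqref{cauchy} is at least one, and its value at $q=0$
is $1/e$. So the hot stove effect cannot push the expected rank below $1/e$, for any $q$.

The next result gives the largest majority that adaptive sampling can produce.

\medskip
\noindent\textbf{Theorem 3:} Suppose the payoff distribution has no atoms and is symmetric
around $u$. i) Under the threshold policy, $p(t)=P(z(t)<u)$ is given by \eqref{share}. It
increases strictly to $\sqrt h/(\sqrt h+\sqrt l)$. ii) If the rate chosen after each
observation is any function of the history with values in $[l,h]$, then for all $t>0$,
\[
\frac1t\int_0^tP(z(s)<u)\,ds\;\le\;\frac1t\int_0^tp(s)\,ds\;<\;\frac{\sqrt h}{\sqrt h+\sqrt l}.
\]

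\noindent\textbf{Proof:} In the Appendix.
\medskip

The location of the threshold matters for reaching this cap. If payoffs have mean $u$ and the
threshold lies elsewhere, the learner eventually stays on one side of it and samples at a
constant rate.

\section{Alternative Learning Models}

In Denrell (2024) the learner commits to a whole batch of observations before updating. To
repeat that procedure, let $n$ take values in $\{1,\dots,h\}$. Start with a fixed number
$M_0$ of observations, $1\le M_0\le h$, and let the total sample size grow according to
$M_{t+1}=M_t+n(\bar x_{M_t})$. The discounted batch size is
\[
R^{\rm batch}=(1-e^{-q})\sum_{t\ge0}e^{-qt}\,E[n(\bar x_{M_t})].
\]

\medskip
\noindent\textbf{Theorem 4:} There is a constant $K_h$, depending only on $h$, such that
$|R^{\rm batch}-R|\le K_h\sqrt q$ for all $0<q\le1$, all payoff distributions, and all
nondecreasing $n$ with values in $\{1,\dots,h\}$.

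\smallskip
\noindent\textbf{Proof:} In the Appendix.
\medskip

Thus \eqref{main} holds for batches up to an error $K_h\sqrt q$. Under the threshold policy,
the batch size reveals whether the belief exceeds $u$. The discounted share of
underestimating batch learners therefore tends to $\sqrt h/(\sqrt h+\sqrt l)$ as $q\to0$,
uniformly over symmetric distributions without atoms.

The way payoffs are remembered matters more than batching. A learner who keeps only the first
payoff has $q+R=E[q+n(x_1)]$. A learner who keeps only the latest payoff has independent
successive beliefs, and the calculation in \eqref{R} below gives
$q+R=1/E[1/(q+n(x_1))]$ (compare Baek et al., 2024). In the setting of Section 2, first
impressions, averages and latest impressions therefore lead to the arithmetic, geometric and
harmonic means of the rates. With $h=10$ and $l=1$, the long-run shares who underestimate are
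0.500, 0.760 and 0.909.

\section{Bayesian Updating}

Now let payoffs be normal with known variance $\sigma^2$ and a mean $u$ drawn from a prior.
Let $b(t)$ be the posterior mean at time $t$. For two periods and a normal prior, Denrell
(2024) showed that most such learners end up below the prior mean. The size of this majority
can be found for any symmetric prior. Write $H=q+h$ and $L=q+l$, and let $\Phi$ be the
standard normal distribution function.

\medskip
\noindent\textbf{Theorem 5:} Let the prior be nondegenerate and symmetric around $m$. i) If
the rate is $h$ when $b(t)>m$ and $l$ otherwise, then
\[
P(b(T)<m)=\frac{H-\sqrt{HL}\;E[\cosh w(u)]}{H-L},
\]
where
\[
w(u)=\sum_{k\ge1}\frac{(h/H)^k-(l/L)^k}{k}
\Bigl[\Phi\Bigl(\frac{\sqrt k\,(u-m)}{\sigma}\Bigr)-\frac12\Bigr].
\]
ii) This probability lies strictly between $1/2$ and $\sqrt H/(\sqrt H+\sqrt L)$, and tends
to the latter as $\sigma\to\infty$. iii) No policy that chooses a rate in $[l,h]$ after each
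observation gives a larger probability.

\smallskip
\noindent\textbf{Proof:} In the Appendix.

\section{Implications for Explaining Biased Beliefs}

Adaptive sampling is often offered as an explanation of pessimism that requires no error in
the processing of information. The results above limit how much it can explain, and so make
the explanation testable. Suppose payoffs are symmetric and continuous, learners start from
one observation and take averages, and the highest sampling rate is four times the lowest.
Then no policy can make learners underestimate more than two thirds of the time, in
expectation. A larger share needs some further cause, such as skewed payoffs or extra weight
on recent experience.

For policies with more than two levels, the lower bound in Theorem 2 concerns the discounted
rate. I have not proved a counterpart at a fixed date.

\section*{Appendix}

\noindent\textbf{Proof of Theorem 1:} Introduce a commuting variable $[c]$ for each real
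number $c$. For a sorted vector $y$, write $[y]=\prod_j[y_j]$. This identifies sorted vectors
of length $d$ with monomials of degree $d$. Call a polynomial \emph{positive} if it is a sum,
possibly empty, of terms
\[
[y\vee y']+[y\wedge y']-[y]-[y'],
\]
with $y,y'$ sorted and of equal length. We use two facts.

(a) A positive polynomial multiplied by a variable $[m]$ is positive. Indeed, inserting $m$
into a sorted vector $y$ of length $d$ gives the sorted vector with $j$th entry
\[
\max\{y_j,\min(y_{j-1},m)\}=\min\{y_{j-1},\max(y_j,m)\},
\]
where $y_0=\infty$ and $y_{d+1}=-\infty$. By the first expression insertion commutes with
$\vee$, and by the second it commutes with $\wedge$.

(b) Let $a\ge a'$ be sorted vectors with all entries at least $m$, and let $b\ge b'$ be
sorted vectors with all entries at most $m$. Then $([a]-[a'])([b]-[b'])$ is positive. To see
this, take $y=(a,b')$ and $y'=(a',b)$.

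For nonempty $B\subseteq\{1,\dots,k\}$, let $\bar x_B$ be the average of the $x_i$ with
$i\in B$. Define
\[
F(B)=\sum_{\text{orderings }(i_1,\dots,i_{|B|})\text{ of }B}\;
\prod_{j=1}^{|B|}[\bar x_{\{i_1,\dots,i_j\}}],
\qquad
C(B)=\sum_{\pi}\prod_{D\in\pi}[\bar x_D]^{|D|},
\]
where $\pi$ runs over the permutations of $B$ and $D$ over the cycles of $\pi$. Put
$F(\emptyset)=C(\emptyset)=1$. It suffices to show that $F(A)-C(A)$ is positive for every
$A$. For $A=\{1,\dots,k\}$, replacing each monomial $[y]$ by $\Psi(y)$ and dividing by $k!$
then gives the theorem.

Fix a nonempty $A$ and let $m=\bar x_A$. The last running average is always $m$, so
$F(A)=[m]\sum_{i\in A}F(A\setminus i)$. Hence
\[
F(A)-C(A)=[m]\sum_{i\in A}\bigl(F(A\setminus i)-C(A\setminus i)\bigr)+\Delta,
\]
where $\Delta=[m]\sum_{i\in A}C(A\setminus i)-C(A)$. By induction on $|A|$ and fact (a), we
need only show that $\Delta$ is positive.

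\smallskip
\emph{Step 1: splitting at $m$.} This step is a finite form of the Wiener--Hopf
factorization. If $v$ assigns a polynomial $v(D)$ to each nonempty set $D$, put
$C_v(B)=\sum_\pi\prod_{D\in\pi}v(D)$ and $C_v(\emptyset)=1$. Expanding the products gives
\begin{equation}\label{conv}
C_{v+v'}(B)=\sum_{B'\subseteq B}C_v(B')\,C_{v'}(B\setminus B').
\end{equation}
Let $v_0(D)=[m]^{|D|}$. Then $C_{-v_0}(B)=-[m]$ if $|B|=1$. If $|B|\ge2$, half of the
permutations of $B$ have an even number of cycles, so $C_{-v_0}(B)=0$. By \eqref{conv},
\begin{equation}\label{diff}
C_{v-v_0}(B)=C_v(B)-[m]\sum_{i\in B}C_v(B\setminus i).
\end{equation}
Now take $v(D)=[\bar x_D]^{|D|}$, $v_+(D)=[\bar x_D\vee m]^{|D|}$ and
$v_-(D)=[\bar x_D\wedge m]^{|D|}$. Then $v-v_0=(v_+-v_0)+(v_--v_0)$. Write
$U=C_{v_+-v_0}$ and $W=-C_{v_--v_0}$. Equations \eqref{diff} and \eqref{conv} give
\[
\Delta=-C_{v-v_0}(A)=\sum_{B\subseteq A}U(B)\,W(A\setminus B).
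\]
Since $m$ is the average over $A$, every permutation of $A$ has a cycle with average at most
$m$. On that cycle $v_+-v_0$ vanishes, so $U(A)=0$. Every permutation also has a cycle with
average at least $m$, so $W(A)=0$. Therefore
\begin{equation}\label{Delta}
\Delta=\sum_{\emptyset\ne B\subsetneq A}U(B)\,W(A\setminus B).
\end{equation}

\smallskip
\emph{Step 2: the form of $U$ and $W$.} Let $|B|=d\ge1$. An ordering of $B$ defines a walk
with partial sums $S_0=0,S_1,\dots,S_d$. Let $s=(s_1,\dots,s_d)$ be the sorted vector of
slopes of its least concave majorant on the intervals $[j-1,j]$. These are given by the
min-max formula of isotonic regression (Soloff et al., 2019, equation (2.1), applied to the
reversed sequence):
\begin{equation}\label{minmax}
s_j=\min_{0\le i<j}\;\max_{j\le i'\le d}\;\frac{S_{i'}-S_i}{i'-i}.
\end{equation}

Suppose first that distinct nonempty subsets of $B$ have distinct averages. Given a
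permutation of $B$, list its cycles in decreasing order of their averages. Start each cycle
at the unique place that keeps its partial sums below their chord. This is a bijection from
permutations to orderings, and it turns the cycles into the faces of the concave majorant
(Spitzer, 1956; Brunk, 1964; Abramson and Pitman, 2011, Theorem 1 and Section 2).
Consequently
\begin{equation}\label{faces}
C(B)=\sum_{\text{orderings of }B}[s].
\end{equation}
Each side lists $d!$ sorted vectors that depend continuously on the $x_i$. So \eqref{faces}
remains true when there are ties.

For an ordering of $B$, let $s'$ be the slope vector after its last element is deleted, and
$s''$ the slope vector after its first element is deleted. By \eqref{faces},
$\sum_{i\in B}C(B\setminus i)$ equals the sum of $[s']$ over the orderings of $B$. It also
equals the sum of $[s'']$. Substitute $[c\vee m]$ or $[c\wedge m]$ for each variable $[c]$
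and use \eqref{diff} to get
\begin{align*}
U(B)&=\sum_{\text{orderings of }B}\bigl([s\vee m]-[(s'\vee m,\,m)]\bigr),\\
W(B)&=\sum_{\text{orderings of }B}\bigl([(m,\,s''\wedge m)]-[s\wedge m]\bigr).
\end{align*}
Deleting the last element removes $i'=d$ from the maximum in \eqref{minmax}, so
$s_j\ge s'_j$ for $j<d$. Deleting the first removes $i=0$ from the minimum, so
$s''_{j-1}\ge s_j$ for $j>1$. Hence
\[
s\vee m\ \ge\ (s'\vee m,\,m),\qquad (m,\,s''\wedge m)\ \ge\ s\wedge m .
\]
Every product in \eqref{Delta} is thus a sum of terms of the form in fact (b). So $\Delta$ is
positive. \qed

\bigskip
\noindent\textbf{Proof of Theorem 2:} We need two lemmas. The equality case of the first is
Sparre Andersen's formula.

\medskip
\noindent\textbf{Lemma 1:} If $g\ge0$ is monotone and $\sup g<1$, then
\begin{equation}\label{spitzer}
\sum_{k\ge0}E\Bigl[\prod_{j=1}^kg(\bar x_j)\Bigr]\ \ge\
\exp\Bigl(\sum_{k\ge1}\frac{E[g(\bar x_k)^k]}{k}\Bigr),
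\end{equation}
with equality if $g$ takes at most two values.

\medskip
\noindent\textbf{Proof of Lemma 1:} Let $\Psi(y)=\prod_jg(y_j)$. Given $y$ and $y'$, let $P$
and $P'$ be the products of $g(y_j)$ and of $g(y'_j)$ over the $j$ with $y_j\ge y'_j$. Let
$Q$ and $Q'$ be the corresponding products over the other $j$. Then
\[
\Psi(y\vee y')+\Psi(y\wedge y')-\Psi(y)-\Psi(y')=(P-P')(Q'-Q)\ge0 .
\]
Apply Theorem 1 to the realized payoffs and take expectations. The payoffs are exchangeable
and disjoint cycles contain independent payoffs, so
\begin{equation}\label{termwise}
E\Bigl[\prod_{j=1}^kg(\bar x_j)\Bigr]\ge\frac1{k!}\sum_\pi\prod_{D\in\pi}c_{|D|},
\qquad c_d=E[g(\bar x_d)^d].
\end{equation}
The number of permutations with $e_d$ cycles of length $d$, for each $d$, is
$k!/\prod_d d^{e_d}e_d!$. The right sides of \eqref{termwise} therefore sum to
$\exp(\sum_dc_d/d)$.

If $g$ takes two values, then $\Psi(y)$ depends only on the number of entries of $y$ in an
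upper half-line. For sorted vectors, these counts for $y\vee y'$ and $y\wedge y'$ are the
larger and the smaller of the counts for $y$ and $y'$. So $-\Psi$ is supermodular too, and
\eqref{termwise} is an equality. \qed

\medskip
We construct all learners from the same payoffs and the same independent standard exponential
variables $\xi_k$. A learner who uses rate $r_k$ after observation $k$ waits for a time
$\xi_k/r_k$.

\medskip
\noindent\textbf{Lemma 2:} Let $J$ be a set of indices, which may depend on the payoffs.
Suppose two learners use bounded positive rates, with $r'_k\le r_k$ for $k\in J$ and
$r'_k\ge r_k$ for $k\notin J$. Let $\Theta(t)=\int_0^t\mathbf 1\{N(s)\in J\}\,ds$, and define
$\Theta'(t)$ likewise. Then almost surely $\Theta(t)\le\Theta'(t)$ for all $t$, and
$P(N(T)\in J)\le P(N'(T)\in J)$.

\medskip
\noindent\textbf{Proof of Lemma 2:} Lengthening the $k$th wait inserts some time with index
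$k$ into $[0,t]$, and pushes the same amount of time out at the right end. This cannot lower
$\Theta(t)$ if $k\in J$, and cannot raise it if $k\notin J$. Change the waits one at a time.
Only finitely many of them matter, since the rates are bounded and $\sum_k\xi_k=\infty$. The
last claim follows from
$P(N(T)\in J)=q^2\int_0^\infty e^{-qt}E[\Theta(t)]\,dt$. \qed

\medskip
Now let $g=n/(q+n)$. Given the payoffs, lack of memory shows that $N(T)=k$ has probability
$(1-g(\bar x_k))\prod_{j<k}g(\bar x_j)$. Since $n(1-g)=qg$,
\begin{equation}\label{R}
q+R=q\sum_{k\ge0}E\Bigl[\prod_{j=1}^kg(\bar x_j)\Bigr].
\end{equation}
Also
\[
\frac{g(y)^k}{k}=\int_0^{n(y)}\Bigl(\frac r{q+r}\Bigr)^{k-1}\frac{q}{(q+r)^2}\,dr ,
\]
so by \eqref{G} the exponent in \eqref{spitzer} equals $\int_0^\infty G(r)/(q+r)\,dr$. Lemma 1
and \eqref{R} give the lower bound in i), and they give ii).

For the upper bound, fix $r>0$ and use Lemma 2 with $J=\{k:n(\bar x_k)>r\}$ and $r'_k=r$. This
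yields $P(n(z(T))>r)\le G(r)$. Integrate over $r$.

For iii), note that when $k=2$ the two sides of \eqref{termwise} differ by
\[
\tfrac12E\bigl[(g(x_1)-g(\bar x_2))(g(\bar x_2)-g(x_2))\bigr].
\]
The integrand is nonnegative. Unless $n$ agrees almost everywhere with a policy taking at most
two values, the set of $y$ with $\inf g<g(y)<\sup g$ has positive length. For each such $y$,
the integrand is positive at $(x_1,x_2)=(y+d,y-d)$ for all large $d$. These pairs have
positive probability, so the lower bound is strict. \qed

\bigskip
\noindent\textbf{Proof of Theorem 3:} Here $P(\bar x_k>u)=P(\bar x_k<u)=1/2$ for all $k$. So
$G$ equals $1$ on $(0,l)$, $1/2$ on $[l,h)$, and $0$ from $h$ onward. With $H=q+h$ and
$L=q+l$, Theorem 2 ii) gives $q+R=\sqrt{HL}$. We also have $q+R=H-(H-L)P(z(T)<u)$. Hence
\[
\int_0^\infty qe^{-qt}p(t)\,dt=\frac{H-\sqrt{HL}}{H-L}=\frac{\sqrt H}{\sqrt H+\sqrt L}.
\]
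The Stieltjes transform of the semicircle law gives, for $q\ge0$,
\begin{equation}\label{semi}
\frac1\pi\int_l^h\frac{\sqrt{(h-r)(r-l)}}{q+r}\,dr=\frac{H+L}{2}-\sqrt{HL}.
\end{equation}
Since $\int_0^\infty qe^{-qt}(1-e^{-rt})r^{-1}dt=1/(q+r)$, the two sides of \eqref{share} have
the same Laplace transform. Both are bounded and continuous in $t$, so they are equal. The
right side is strictly increasing, and \eqref{semi} with $q=0$ gives its limit.

Part ii) follows from Lemma 2, with $J=\{k:\bar x_k<u\}$ and the threshold learner as the
second learner. \qed

\bigskip
\noindent\textbf{Proof of Theorem 4:} Let $V_j$ be the number of $i<j$ with
$n(\bar x_{i+1})\ne n(\bar x_i)$. We first show that
\begin{equation}\label{cross}
E[V_j]\le8h\sqrt j .
\end{equation}
Each change of $n$ is a crossing between $I=\{y:n(y)>r\}$ and its complement, for some
$r\in\{1,\dots,h-1\}$. Fix $r$, and note that both sets are convex. Let $\Gamma\ge0$ be an
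independent integer variable with $P(\Gamma\ge k)=\gamma^k$, where $0<\gamma<1$. Let
$\rho(I)$ be the probability that $\bar x_1,\dots,\bar x_\Gamma$ all lie in $I$. The equality
case of Lemma 1, with $g=\gamma\mathbf 1_I$, gives
\[
\rho(I)=(1-\gamma)\exp\Bigl(\sum_{k\ge1}\frac{\gamma^k}{k}P(\bar x_k\in I)\Bigr),
\]
and likewise for $I^c$. Thus $\rho(I)\rho(I^c)=1-\gamma$. One of the two sets, say $I^*$, has
$\rho(I^*)\ge\sqrt{1-\gamma}$.

Suppose the running average enters $I^*$ at an index $i\le\Gamma$. With conditional
probability $\rho(I^*)$, all running averages of the fresh payoffs $x_{i+1},\dots,x_\Gamma$
lie in $I^*$. By convexity, this entry is then the last one up to $\Gamma$. At most one entry
is last, so the expected number of entries is at most $1/\rho(I^*)$. The expected number of
crossings up to $\Gamma$ is therefore at most $2/\sqrt{1-\gamma}+1$. Choose
$\gamma=1-1/(2j)$, so that $P(\Gamma\ge j)\ge1/2$. The expected number of crossings up to $j$
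is then at most $2(2\sqrt{2j}+1)\le8\sqrt j$. Summing over $r$ proves \eqref{cross}.

Next, divide the indices into blocks $\{M_t,\dots,M_{t+1}-1\}$. Let $t(j)$ be the number of
the block containing $j$, with $t(j)=0$ for $j<M_0$. Block $t$ has $n(\bar x_{M_t})$ elements.
Define
\[
\tau_j=\sum_{i=1}^j\frac1{n(\bar x_i)},\qquad
\tau'_j=\frac1q\sum_{i=1}^j\log\Bigl(1+\frac q{n(\bar x_i)}\Bigr).
\]
By the definition of $R^{\rm batch}$ and by \eqref{R},
\[
R^{\rm batch}=(1-e^{-q})\sum_{j\ge M_0}E[e^{-qt(j)}],\qquad
R=q\sum_{j\ge1}E[e^{-q\tau'_j}].
\]
A complete block on which $n(\bar x_i)$ is constant adds exactly $1$ to $\tau_j$. Any other
complete block adds between $0$ and $h$, and at most $V_j$ such blocks precede $j$. The indices
before $M_0$ and those in the current block add at most $2h$. So
$|\tau_j-t(j)|\le h(V_j+2)$. Also $0\le\tau_j-\tau'_j\le qj/2$.

Both $t(j)$ and $\tau'_j$ are at least $j/(2h)-2$. This follows from
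$j<M_{t(j)+1}\le h(t(j)+2)$, and from $\log(1+y)\ge y/2$ on $[0,1]$. The mean value theorem
and \eqref{cross} now give
\[
E\bigl|e^{-qt(j)}-e^{-q\tau'_j}\bigr|\le q\,e^{2-qj/(2h)}\bigl(8h^2\sqrt j+2h+qj\bigr).
\]
The sum over $j$ is $O(q^{-1/2})$, so $q\sum_{j\ge1}E[e^{-qt(j)}]=R+O(\sqrt q)$. Dropping the
terms with $j<M_0$ and replacing the factor $q$ by $1-e^{-q}$ changes this by $O(q)$. All
constants depend only on $h$. \qed

\bigskip
\noindent\textbf{Proof of Theorem 5:} The rates depend only on what has been observed, so the
waiting times add no information about $u$. Let $\nu$ be the prior of $\theta=u-m$, and let
$S=k(\bar x_k-m)$. By symmetry, the posterior mean of $\theta$ after $k$ observations is a
positive multiple of
\[
\int\theta\sinh(\theta S/\sigma^2)\,e^{-k\theta^2/(2\sigma^2)}\,\nu(d\theta),
\]
which has the sign of $S$. So the Bayesian learner samples exactly like an averaging learner
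with threshold $m$, and is below $m$ at the same times.

Condition on $u$ and apply \eqref{R} and the equality case of Lemma 1. Since
$P(\bar x_k>m\mid u)=\Phi(\sqrt k(u-m)/\sigma)$, the exponent in \eqref{spitzer} is
$\frac12\log(H/q)+\frac12\log(L/q)+w(u)$. Hence
\[
H-(H-L)\,P(b(T)<m\mid u)=\sqrt{HL}\;e^{w(u)}.
\]
The function $w$ is odd in $u-m$, so averaging over the prior gives i).

For $u\ne m$ we have $0<|w(u)|<\frac12\log(H/L)$. Therefore
\[
1<E[\cosh w(u)]<\frac{H+L}{2\sqrt{HL}},
\]
which gives the two bounds in ii). The limit follows by dominated convergence, because
$w(u)\to0$ as $\sigma\to\infty$. Part iii) is Lemma 2 with $J=\{k:\bar x_k<m\}$. \qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Abramson, J., \& Pitman, J. (2011). Concave majorants of random walks and related Poisson
processes. \emph{Combinatorics, Probability and Computing, 20}. arXiv:1011.3262.

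Baek, J., Dinev, A., \& Lykouris, T. (2024). Social learning with limited attention: Negative
reviews persist under Newest First. arXiv:2406.06929.

Brunk, H. D. (1964). A generalization of Spitzer's combinatorial lemma. \emph{Zeitschrift
f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete, 2}, 395--405.

Denrell, J. (2005). Why most people disapprove of me: Experience sampling in impression
formation. \emph{Psychological Review, 112}, 951--978.

Denrell, J. (2024). Adaptive sampling policies imply biased beliefs: A generalization of the
hot stove effect. arXiv:2404.02591.

Denrell, J., \& March, J. G. (2001). Adaptation as information restriction: The hot stove
effect. \emph{Organization Science, 12}, 523--538.

Keilson, J., \& Wellner, J. A. (1978). Oscillating Brownian motion. \emph{Journal of Applied
Probability, 15}, 300--310.

Le Mens, G., Kov\'acs, B., Avrahami, J., \& Kareev, Y. (2018). How endogenous crowd formation
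undermines the wisdom of the crowd in online ratings. \emph{Psychological Science, 29},
1475--1490.

Nie, X., Tian, X., Taylor, J., \& Zou, J. (2018). Why adaptively collected data have negative
bias and how to correct for it. \emph{Proceedings of AISTATS}.

Peign\'e, M., \& Vo, T. D. (2023). A functional limit theorem for lattice oscillating random
walk. arXiv:2309.05329.

Shin, J., Ramdas, A., \& Rinaldo, A. (2019). Are sample means in multi-armed bandits positively
or negatively biased? arXiv:1905.11397.

Shin, J., Ramdas, A., \& Rinaldo, A. (2021). On the bias, risk, and consistency of sample means
in multi-armed bandits. \emph{SIAM Journal on Mathematics of Data Science, 3}.

Soloff, J. A., Guntuboyina, A., \& Pitman, J. (2019). Distribution-free properties of isotonic
regression. \emph{Electronic Journal of Statistics, 13}. arXiv:1812.04249.

Sparre Andersen, E. (1953, 1954). On the fluctuations of sums of random variables I, II.
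\emph{Mathematica Scandinavica, 1}, 263--285; \emph{2}, 195--223.

Spitzer, F. (1956). A combinatorial lemma and its application to probability theory.
\emph{Transactions of the American Mathematical Society, 82}, 323--339.

\endgroup

\end{document}
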